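\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\overline{\theta}}
\newcommand{\Yl}{\underline{Y}}
\newcommand{\Yu}{\overline{Y}}
\newcommand{\qb}{\overline{q}}

\title{Rational consumer decisions under multi-period baselines\\
in a peak time rebate program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consumer in a Peak Time Rebate (PTR) program is studied when the baseline
for a single event is computed from $n$ earlier periods with independent,
bounded load shocks. Vuelvas and Ruiz treated $n=1$, with quadratic utility,
uniform shocks and a certain call. Here a globally optimal policy is found for
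every $n$, every continuous concave utility and every call probability. For
weighted-average and High~1~of~$n$ baselines, the solution holds at all
incentive levels. For High~$X$~of~$n$ baselines, it holds under an explicit
inequality, and the consumer inflates exactly $X$ periods, chosen by a
sequential selection rule. For quadratic utility below saturation, the
inequality says that the inflation per period is at least twice the range of
the shocks. The factor two is optimal for every $X<n$. For weaker incentives in
that model, an explicit policy is given with error bounds. If the shocks are
atomless and curtailment is always worthwhile, it earns at least the fraction
$1-4^{-X}\binom{2X}{X}$ of a clairvoyant consumer's gain, and this constant is
sharp. Finally, in the quadratic model with atomless shocks and a rebate below
the retail price, no monotone, shift-equivariant baseline lowers expected total
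consumption. This corrects a conclusion of the two-period analysis.
\end{abstract}

\section{Introduction}

Demand response (DR) lets a System Operator (SO) relieve the grid at peak hours
by acting on consumption. In a PTR program, the customer is paid for each unit
by which his load during an event falls below a baseline. The baseline is
computed from his own earlier loads, so he has a reason to raise them. This
incentive is discussed in \cite{Chao}, and empirical evidence of it is reported
in \cite{Wolak,ChenKleit}.

The baselines used in practice depend on several periods. A common rule is
High~$X$~of~$n$ (also called High~$X$~of~$Y$), which averages the $X$ largest
of the last $n$ loads. Examples are High 4 of 5 at PJM, High 5 of 10 at NYISO
and the plain ten-day average at CAISO \cite{WangTang}.

Vuelvas and Ruiz \cite{VR} posed the consumer problem for $n$ baseline-setting
periods. They gave formulas for $n=1$, assuming a saturated quadratic utility,
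uniform shocks and a consumer who is always called. The closest later work is
that of Wang and Tang \cite{WangTang}, who use a Markov decision process with
repeated events and concave utilities. They prove that the customer
overconsumes on ordinary days, that a threshold rule is optimal on event days,
and that the policy is monotone for supermodular baselines. For
High~$X$~of~$n$ they note that the problem is not concave. They compute the
ordinary-day policy by discretized dynamic programming for $n\le7$, and by a
rollout heuristic for longer windows. Ellman and Xiao \cite{EX1,EX2} study
uncertain event schedules by dynamic programming and model predictive control,
and Agrawal and Y\"ucel \cite{AY} analyze how baselines affect demand reduction
and program design. Other works replace the historical baseline by a
self-reported one \cite{VRG,Muthirayan}. To the author's knowledge, none of
these gives an explicit optimal policy for a High~$X$~of~$n$ baseline with
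$X<n$ and random loads.

This paper returns to the $n$-period problem of \cite{VR}, which has one event.
The shocks are independent and bounded. The contributions are the following.
\begin{itemize}
\item For any continuous concave utility and any incentive, the problem is
solved for weighted averages and for High~1~of~$n$ (Theorems \ref{thm:avg} and
\ref{thm:max}). Each solution is a backward recursion on one probability
distribution on the line.
\item The High~$X$~of~$n$ problem is solved under condition \eqref{eq:gap}
(Theorem \ref{thm:high}). The policy needs $O(nX)$ numbers, and its only memory
is a counter. In the model of \cite{VR} below saturation, the condition is a
lower bound on the incentive, and its constant cannot be improved (Corollary
\ref{cor:high}).
\item In the same model, with atomless shocks, an explicit policy is given for
weaker incentives. It has an error bound when the densities are bounded, and a
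sharp guarantee when curtailment is always worthwhile (Theorem \ref{thm:weak}).
\item An exact energy balance is proved in that model, below saturation, for
all monotone shift-equivariant baselines (Theorem \ref{thm:balance}). It shows
that high uncertainty does not produce the net saving reported in \cite{VR}.
The two-period formula is corrected in Corollary \ref{cor:unif}.
\end{itemize}
For $1<X<n$ outside condition \eqref{eq:gap}, only bounds are obtained.
Repeated events, which \cite{WangTang} allows, are not treated.

Section 2 gives the setting and Section 3 states the problem. Section 4
contains the results, Section 5 gives numerical examples, and Section 6
concludes. The proofs are in the appendices.

\section{Setting}

Periods $1,\dots,n$ set the baseline, and period $n+1$ is the event. In period
$k$ the consumer observes a shock $\theta_k\in[\tl,\tu]$ and then chooses a
load $q_k\in[0,q_{max}]$. The shocks are independent, and their laws may
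differ. Their range is $R=\tu-\tl$. The utility $G(q,\theta)$ is continuous,
and concave in $q$. The retail price is $p>0$.

\begin{defn}
The payoff without rebate is $U(q,\theta)=G(q,\theta)-pq$. The cost of
deviating to the load $q$ is
$c(q,\theta)=\max_{q'}U(q',\theta)-U(q,\theta)\ge0$.
\end{defn}

\begin{defn}
The surplus from a price discount $y\in\mathbb R$ is
\[
S(y,\theta)=\max_{q\in[0,q_{max}]}\{yq-c(q,\theta)\}.
\]
The demand $D(y,\theta)$ is the largest maximizer. The natural load is
$q^*=D(0,\theta)$, and $q_k^*=D(0,\theta_k)$.
\end{defn}

The function $S(\cdot,\theta)$ is convex, vanishes at zero and has right
derivative $D(\cdot,\theta)$.

\subsection{Quadratic utility function}

\begin{defn}
The \emph{quadratic model} uses the saturated utility of \cite{VR}. In it,
$q^*=\qb+\theta$ and, with $x=q-q^*$ and a curvature $\gamma>0$,
\[
c(q,\theta)=\begin{cases}\gamma x^2/2 & x\le p/\gamma,\\
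px-p^2/(2\gamma) & x>p/\gamma.\end{cases}
\]
It is also assumed that $\qb+\tl>0$ and $\qb+\tu+p/\gamma\le q_{max}$.
\end{defn}

In this model $D(y,\theta)=(q^*+y/\gamma)^+$ for $y<p$, and
$D(y,\theta)=q_{max}$ for $y\ge p$. Hence
\begin{equation}\label{eq:S}
S(y,\theta)=\begin{cases}yq^*+y^2/(2\gamma) & 0\le y\le p,\\
pq^*+p^2/(2\gamma)+(y-p)q_{max} & y\ge p.\end{cases}
\end{equation}

\subsection{Baseline and rebate definition}

\begin{defn}
A baseline is a continuous function $b(q)$ of $q=(q_1,\dots,q_n)$. A
\emph{weighted average} is $b(q)=\sum_k a_kq_k$ with $a_k>0$. The
\emph{High $X$ of $n$} baseline is the mean of the $X$ largest $q_k$. A
baseline is \emph{shift-equivariant} if
$b(q_1+\varepsilon,\dots,q_n+\varepsilon)=b(q)+\varepsilon$ for all
$\varepsilon$.
\end{defn}

\begin{defn}
The rebate is $rp_2(b-q_{n+1})^+$, where $p_2>0$. The call $r\in\{0,1\}$ is
independent of the shocks and is announced at the start of period $n+1$. It
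equals one with probability $\rho\in(0,1]$.
\end{defn}

The following abbreviations are used. The last two refer to High~$X$~of~$n$.
\[
\beta=\rho p_2,\qquad \Delta=\frac{p_2}{\gamma},\qquad
\lambda=\frac{\beta}{X},\qquad \delta=\frac{\lambda}{\gamma}.
\]

\section{General problem formulation}

A policy chooses each $q_k$ as a measurable function of
$\theta_1,\dots,\theta_k$, and $q_{n+1}$ may also depend on $r$. After the
expected payoff without the program is subtracted, problem (5) of \cite{VR}
becomes
\begin{equation}\label{eq:general}
J^o=\max\; E\Big[rp_2\big(b(q)-q_{n+1}\big)^+
-\sum_{k=1}^{n+1}c(q_k,\theta_k)\Big].
\end{equation}
The data are continuous and the action sets are compact, so backward induction
yields an optimal policy $q^o$. In general the objective is not concave, so
first-order conditions do not identify the optimum. Moreover, a direct dynamic
program for High~$X$~of~$n$ carries the $X$ largest past loads as its state.

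\section{Solution for $n$ periods}

\subsection{First stage: the event period}

The following rule is \cite[Theorem 9]{WangTang}. It is restated to fix the
notation.

\begin{lem}\label{lem:event}
Let $T=\min_q\{q+c(q,\theta_{n+1})/p_2\}$, so that $0\le T\le q^*_{n+1}$. It is
optimal to consume $D(-p_2,\theta_{n+1})$ if $r=1$ and $b>T$, and $q^*_{n+1}$
otherwise. The net payoff of the period is $rp_2(b-T)^+$.
\end{lem}

Indeed, for $r=1$ the payoff is the larger of $-c$ and $p_2(b-q)-c$, and the
maxima of these over $q$ are $0$ and $p_2(b-T)$. In the quadratic model,
\begin{equation}\label{eq:T}
T=\begin{cases}q^*_{n+1}-\Delta/2 & q^*_{n+1}\ge\Delta,\\
(q^*_{n+1})^2/(2\Delta) & q^*_{n+1}<\Delta.\end{cases}
\end{equation}
Problem \eqref{eq:general} is thus reduced to maximizing
\begin{equation}\label{eq:J}
J(q)=E\Big[\beta\,(b(q)-T)^+-\sum_{k=1}^n c(q_k,\theta_k)\Big],
\end{equation}
where $T$ is independent of $\theta_1,\dots,\theta_n$.

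\subsection{Baseline-setting stages: averages and High 1 of $n$}

For these baselines, the whole future after period $k$ acts as a single random
threshold $T_k$. Given $T_k$, with quantile function $Q_k$, define
\begin{equation}\label{eq:H}
H_k(u,\theta)=\int_0^uQ_k(v)\,dv-\frac{S(\beta a_ku,\theta)}{\beta},
\qquad 0\le u\le1 .
\end{equation}

\begin{thm}\label{thm:avg}
Let $b(q)=\sum_ka_kq_k$ and $T_n=T$. For $k=n,\dots,1$, let
$g_k(\cdot,\theta)$ be the right derivative of the greatest convex minorant of
$H_k(\cdot,\theta)$. Let $T_{k-1}$ have the law of $g_k(\xi,\theta_k)$, where
$\xi$ is uniform on $[0,1)$ and independent of $\theta_k$. Then an optimal
policy is
\[
q_k^o=D(\beta a_ku_k,\theta_k),\qquad
u_k=\mathrm{Leb}\Big\{u\in[0,1):\ g_k(u,\theta_k)\le\sum_{i<k}a_iq_i^o\Big\},
\]
and $J^o=\beta E(-T_0)^+$.
\end{thm}

In the quadratic model with $\beta a_k<p$, the shock enters $H_k$ only through
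the linear term $-a_kq^*u$. The law of $g_k(\xi,\theta)+a_kq^*$ then does not
depend on $\theta$. If $F_k$ is its distribution function, the policy reads
\begin{equation}\label{eq:avgquad}
q_k^o=q_k^*+\frac{\beta a_k}{\gamma}\,
F_k\Big(\sum_{i<k}a_iq_i^o+a_kq_k^*\Big).
\end{equation}

\begin{thm}\label{thm:max}
Let $b(q)=\max_kq_k$ and $T_n=T$. For $k=n,\dots,1$, define $H_k$ by
\eqref{eq:H} with $a_k=1$, and let $u_k(\theta)$ be its largest minimizer. Let
$Z_k(\theta)$ be the largest $z$ with
\[
E(z-T_k)^+=-H_k(u_k(\theta),\theta),
\]
and put $T_{k-1}=\max\{T_k,Z_k(\theta_k)\}$. Then an optimal policy is
\[
q_k^o=\begin{cases}D(\beta u_k(\theta_k),\theta_k) &
Z_k(\theta_k)>\max\{0,q^o_1,\dots,q^o_{k-1}\},\\
q_k^* & \text{otherwise,}\end{cases}
\]
and $J^o=\beta E(T_0-T)$.
\end{thm}

Under High~1~of~$n$, therefore, the past determines whether the consumer
inflates his load, but not by how much. Both theorems are proved in Appendix
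\ref{app:avg}. The proof exchanges two maximizations, as in Toland's duality
\cite{Toland}. Taking the convex minorant is Myerson's ironing \cite{Myerson},
and the index $Z_k$ resembles Weitzman's reservation value \cite{Weitzman}.

\subsection{Baseline-setting stages: High $X$ of $n$}

Let $1\le X<n$, since $X=n$ is covered by Theorem \ref{thm:avg}. A period that
is sure to be counted in the baseline is worth $\lambda Y(\theta)$, where
\[
Y(\theta)=S(\lambda,\theta)/\lambda,\qquad
\Yl=\min_\theta Y(\theta),\qquad \Yu=\max_\theta Y(\theta).
\]
Let $v_k(j)$ be the largest expected sum obtained by selecting exactly $j$ of
$Y(\theta_{k+1}),\dots,Y(\theta_n)$, when each is accepted or rejected on
arrival. This is a case of the sequential assignment problem of Derman,
Lieberman and Ross \cite{DLR}. One has $v_n(0)=0$, $v_k(j)=-\infty$ for $j<0$
or $j>n-k$, and
\[
v_{k-1}(j)=E\max\{Y(\theta_k)+v_k(j-1),\,v_k(j)\},\qquad 0\le j\le n-k+1 .
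\]
The consumer has more freedom than such a selector. He can inflate a period
partially, and the SO picks the $X$ periods only afterwards. The next theorem
gives a condition under which this freedom has no value.

\begin{thm}\label{thm:high}
Suppose that, for all $u\in[0,1]$ and $\theta\in[\tl,\tu]$,
\begin{equation}\label{eq:gap}
uS(\lambda,\theta)-S(\lambda u,\theta)\ \ge\ \lambda u(1-u)(\Yu-\Yl).
\end{equation}
Then the following policy is optimal for High $X$ of $n$. Start with $j=X$. In
period $k$, if
\[
Y(\theta_k)+v_k(j-1)>v_k(j),
\]
consume $D(\lambda,\theta_k)$ and decrease $j$ by one. Otherwise consume
$q_k^*$. The optimal value is $J^o=\lambda v_0(X)-\beta ET$.
\end{thm}

\begin{cor}\label{cor:high}
Consider the quadratic model, and let $m=q_{max}-\qb-\tu$.
\begin{enumerate}
\item[(a)] If $2\gamma R\le\lambda<p$, then \eqref{eq:gap} holds. The load in
each selected period is $q_k^*+\rho p_2/(\gamma X)$.
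\item[(b)] If $\lambda\ge p$ and
$R\le\min\big\{m-\frac{p}{2\gamma},\
\frac{p}{2\gamma}+\frac{m(\lambda-p)}{p}\big\}$, then \eqref{eq:gap} holds.
The load in each selected period is $q_{max}$. The bound on $R$ is satisfied
whenever $2\gamma R\le p$.
\item[(c)] The constant $2$ in (a) is optimal for every $1\le X<n$. If
$\gamma R\le\lambda<\min\{p,2\gamma R\}$, there are identically distributed
shocks with a density for which the policy of Theorem \ref{thm:high} is not
optimal.
\end{enumerate}
\end{cor}

The proofs are in Appendices \ref{app:high} and \ref{app:cor}. By \eqref{eq:S},
$Y$ is an increasing affine function of $\theta$. The selection rule therefore
maximizes the expected sum of the selected shocks, and it does not depend on
$p$, $p_2$, $\rho$ or $\gamma$. Parts (a) and (b) extend the branches
$\qb+p_2/\gamma$ and $q_{max}$ of \cite[Theorems 4.4--4.6]{VR}. The jump to
$q_{max}$ now occurs at $p_2=Xp/\rho$.

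For weaker incentives, a natural rule is to inflate each period in proportion
to its chance of mattering. Write $q^*=(q_1^*,\dots,q_n^*)$ for the policy that
does not manipulate, and define
\[
P_k=\Pr\big(q_k^*\text{ is among the $X$ largest entries of }q^*
\text{, and }b(q^*)>T\ \big|\ \theta_1,\dots,\theta_k\big).
\]
Let $\hat q_k=q_k^*+\delta P_k$. The gain from manipulation is
$\Gamma(q)=J(q)-J(q^*)$. Put
$\overline\Gamma=X\lambda\delta/2=\beta^2/(2\gamma X)$.

\begin{thm}\label{thm:weak}
Consider the quadratic model with High $X$ of $n$, $\lambda<p$ and atomless
shocks. Let $q^o$ be any optimal policy.
\begin{enumerate}
\item[(a)] $\frac{\lambda\delta}{2}\sum_kEP_k^2\le\Gamma(\hat q)\le
\Gamma(q^o)\le\overline\Gamma$.
\item[(b)] If $\theta_1,\dots,\theta_n$ and $T$ have densities bounded by $f$,
then
\[
\sum_{k=1}^nE|q_k^o-\hat q_k|\le(2n+X)f\delta^2,\qquad
\Gamma(q^o)\le\frac{\lambda\delta}{2}\sum_{k=1}^nEP_k^2
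+\lambda(2n+X)f\delta^2 .
\]
\item[(c)] If $T\le\qb+\tl$ almost surely, so that curtailment is always
worthwhile, then
\[
\Gamma(\hat q)\ge\kappa_X\overline\Gamma,\qquad
\kappa_X=1-4^{-X}\binom{2X}{X}.
\]
For each $X$, no larger constant holds for all $n$, all parameters and all
independent shock laws satisfying these assumptions, even with $q^o$ in place
of $\hat q$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:weak}. In case (c), a consumer who knew all
the shocks in advance would add $\delta$ to the $X$ largest loads and gain
$\overline\Gamma$. So (c) is a prophet inequality in the sense of \cite{KS}.
Its proof uses a Poisson comparison of the kind found in \cite{Yan}.

For uniform shocks with $\Delta\le\qb+\tl$ and $\lambda<p$, parts (b) and (c)
complement each other. If $\Delta\ge2R$, part (c) applies, and
$1-\kappa_X\le(\pi X)^{-1/2}$. If $\Delta<2R$, part (b) applies with $f=1/R$
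and $f\delta<2/X$. Hence, in both cases,
\[
J^o-J(\hat q)\le\overline\Gamma\,
\max\Big\{\frac1{\sqrt{\pi X}},\ \frac{4(2n+X)}{X^2}\Big\}.
\]

\subsection{Net consumption}

\begin{thm}\label{thm:balance}
Consider the quadratic model with $\theta_{n+1}$ atomless. Let $b$ be
nondecreasing, shift-equivariant and $L$-Lipschitz in each coordinate, with
$\beta L<p$. For any optimal policy, let $B=\{r=1,\ b(q^o)>T\}$ be the event
that the consumer curtails. Then
\[
\sum_{k=1}^nE(q_k^o-q_k^*)=\Delta\Pr(B),\qquad
\sum_{k=1}^{n+1}E(q_k^o-q_k^*)
=E\big[\mathbf 1_B\,(\Delta-q^*_{n+1})^+\big]\ge0 .
\]
\end{thm}

A nondecreasing shift-equivariant baseline always admits $L=1$, so $p_2<p$ is
sufficient. For the mean of the highest, lowest or middle $X$ loads, one can
take $L=1/X$. When $\Delta\le\qb+\tl$, the program only shifts energy in
expectation, whatever the level of uncertainty.

\begin{cor}\label{cor:unif}
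Consider the quadratic model with shocks uniform on $[-\tu,\tu]$ and
$\Delta\le\qb-\tu$. Let $b$ be the mean of the $n$ loads, with $\beta<np$. The
policy $q_k=q_k^*+\rho\Delta/n$ is optimal if and only if
\[
p_2\ge\frac{4\gamma\tu}{1+2\rho/n}.
\]
For $n=1$ and $p_2$ below this level,
\[
q_1^o=q_1^*+\rho\Delta\min\Big\{1,
\frac{\theta_1+\tu+\Delta/2}{R-\rho\Delta}\Big\},\qquad
Eq_1^o=\qb+\rho\Delta\Big[1-
\frac{(R-\rho\Delta-\Delta/2)^2}{2R(R-\rho\Delta)}\Big].
\]
\end{cor}

Both results are proved in Appendix \ref{app:balance}. For $n=\rho=1$ and
$p_2<p$, the expression given for $Eq_1^o$ in \cite[Theorem 4.4]{VR} is the
value of $q_1^o$ at $\theta_1=0$. This differs from the expectation when the
policy is not affine in $\theta_1$. The expectation reaches $\qb+p_2/\gamma$ at
$p_2=\frac43\gamma\tu$, rather than at $\frac23\gamma\tu$.

\section{Numerical examples}

The parameters are those of \cite{VR}: $p=0.26$ \$/kWh, $\qb=8$ kWh,
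$\gamma=0.05$, $q_{max}=20$ kWh and $\rho=1$. The shocks are uniform on
$[-\tu,\tu]$. All values are evaluated from the formulas of Section 4.

\subsection{Incentives analysis}

Take High 3 of 5 and $\tu=0.8$ kWh. Corollary \ref{cor:high} applies to every
$p_2\ge0.48$ \$/kWh, and the jump to $q_{max}$ occurs at $0.78$ \$/kWh.
Throughout this range, period $k$ is inflated when $\theta_k/\tu$ exceeds the
entry in Table \ref{tab:thr}. The expected sum of the selected shocks is
$0.818\,\tu$. Table \ref{tab:inc} gives the resulting profit and the energy
added over the six periods.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Selections left & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$\\ \hline
3 & $-0.157$ & $-0.391$ & $-\infty$ & & \\
2 & & $0$ & $-0.25$ & $-\infty$ & \\
1 & & & $0.25$ & $0$ & $-\infty$\\ \hline
\end{tabular}
\caption{Optimal thresholds for High 3 of 5.}\label{tab:thr}
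\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$p_2$ (\$/kWh) & Selected load (kWh) & $J^o$ (\$) &
Expected added energy (kWh)\\ \hline
0.48 & $q_k^*+3.2$ & 3.11 & 1.6\\
0.60 & $q_k^*+4$ & 4.53 & 4.0\\
0.90 & 20 & 9.23 & 27.3\\ \hline
\end{tabular}
\caption{Optimal decisions for High 3 of 5 under three incentives.}
\label{tab:inc}
\end{table}

\subsection{Uncertainty variation}

Take $n=1$ and $p_2=0.10$ \$/kWh. Table \ref{tab:unc} shows that a less
predictable consumer inflates his baseline less, as observed in \cite{VR}. He
also curtails less often, and the two effects cancel in the total.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\tu/\qb$ & Formula of \cite{VR} & $Eq_1^o$ & $Eq_2^o$ &
$E(q_1^o+q_2^o)$\\ \hline
10\% & 10 & 10 & 6 & 16\\
30\% & 10 & 9.759 & 6.241 & 16\\
50\% & 9.667 & 9.479 & 6.521 & 16\\ \hline
\end{tabular}
\caption{Expected loads (kWh) for three levels of uncertainty.}\label{tab:unc}
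\end{table}

\section{Conclusions}

The single-event PTR problem with $n$ independent baseline-setting periods was
solved for weighted averages and for High~1~of~$n$. It was also solved for
High~$X$~of~$n$ under condition \eqref{eq:gap}, where the optimal manipulation
is a sequential selection of $X$ periods. In the quadratic model below
saturation, weaker incentives were covered by bounds, and monotone
shift-equivariant baselines were shown not to reduce expected total
consumption. An exact policy for $1<X<n$ under weak incentives remains open,
as does the extension to repeated events with overlapping windows.

\appendix

\section{Proof of Theorems \ref{thm:avg} and \ref{thm:max}}\label{app:avg}

Since $Q_k$ is nondecreasing,
\begin{equation}\label{eq:quant}
E(z-T_k)^+=\int_0^1(z-Q_k(v))^+dv
=\max_{0\le u\le1}\Big\{uz-\int_0^uQ_k(v)\,dv\Big\}.
\end{equation}
Put $z=s+a_kq$ and exchange the maximizations over $q$ and $u$. This gives
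\begin{equation}\label{eq:swap}
\max_q\big\{\beta E(s+a_kq-T_k)^+-c(q,\theta)\big\}
=\beta\max_{0\le u\le1}\{us-H_k(u,\theta)\}.
\end{equation}
If $u$ attains the right side, then $q=D(\beta a_ku,\theta)$ attains the left
side.

\begin{proof}[Proof of Theorem \ref{thm:avg}]
If $T_k$ is bounded, then $H_k$ and its convex minorant $\hat H_k$ are
continuous in $(u,\theta)$ and uniformly Lipschitz in $u$. So $g_k$ is
measurable and $T_{k-1}$ is bounded.

Let $V_k(s)$ be the optimal value of the remaining terms of \eqref{eq:J} after
period $k$, given $\sum_{i\le k}a_iq_i=s$. The claim is that
$V_k(s)=\beta E(s-T_k)^+$. This holds for $k=n$. Assume it for $k$, and fix $s$
and $\theta$.

The functions $H_k$ and $\hat H_k$ have the same affine minorants, and
$\hat H_k(0,\theta)=H_k(0,\theta)=0$. Therefore
\[
\max_u\{us-H_k(u,\theta)\}=\max_u\{us-\hat H_k(u,\theta)\}
=\int_0^1(s-g_k(u,\theta))^+du .
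\]
Insert this in \eqref{eq:swap} and average over $\theta_k$. The result is
$V_{k-1}(s)=\beta E(s-T_{k-1})^+$, which proves the claim. In particular,
$J^o=V_0(0)=\beta E(-T_0)^+$.

The number $u_k$ in the statement is the largest maximizer of $us-\hat H_k$.
The point $(u_k,\hat H_k(u_k,\theta))$ is a convex combination of points of the
graph of $H_k$. Each point with positive weight must maximize $us-H_k$, and
hence $us-\hat H_k$, so its abscissa is at most $u_k$. All these abscissas
therefore equal $u_k$. Thus $u_k$ attains the right side of \eqref{eq:swap},
and the stated load is optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $V_k(M)$ be the optimal continuation value after period $k$ when the
largest load so far is $M$. The claim is that
\[
V_k(M)=\beta E\max\{M,T_k\}-\beta ET .
\]
This holds for $k=n$. Assume it for $k$. Since $V_k$ is nondecreasing and
$\min_qc=0$,
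\[
\max_q\{V_k(\max\{M,q\})-c(q,\theta)\}
=\max\Big\{V_k(M),\ \max_q[V_k(q)-c(q,\theta)]\Big\}.
\]
The load $q^*$ earns at least $V_k(M)$. The function $V_k(q)$ differs from
$\beta E(q-T_k)^+$ by a constant. By \eqref{eq:swap} with $s=0$ and $a_k=1$,
the inner maximum equals $V_k(Z_k(\theta))$, and it is attained at
$D(\beta u_k(\theta),\theta)$. The stated load is therefore optimal, with value
$V_k(\max\{M,Z_k(\theta)\})$.

The variable $T_k$ depends only on $\theta_{k+1},\dots,\theta_{n+1}$, so
averaging over $\theta_k$ proves the claim for $k-1$. Finally $T_0\ge T\ge0$,
so $J^o=V_0(0)=\beta E(T_0-T)$.
\end{proof}

\section{Proof of Theorem \ref{thm:high}}\label{app:high}

\begin{proof}
The stated policy selects a set $I$ of exactly $X$ periods, and
$\beta(b-T)^+\ge\lambda\sum_{k\in I}q_k-\beta T$. Its value is therefore at
least $\lambda v_0(X)-\beta ET$. The matching upper bound is obtained by
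solving a problem with a more generous rebate.

\emph{Step 1: separation of the loads.} Condition \eqref{eq:gap} reads
\begin{equation}\label{eq:gap2}
S(\lambda u,\theta)/\lambda\le uY(\theta)-u(1-u)(\Yu-\Yl).
\end{equation}
Dividing by $u$ and letting $u\downarrow0$ gives
$D(0,\theta)\le Y(\theta)-(\Yu-\Yl)$. By convexity of $S$ and \eqref{eq:gap2},
for $u<1$,
\[
D(\lambda,\theta)\ge
\frac{S(\lambda,\theta)-S(\lambda u,\theta)}{\lambda(1-u)}
\ge Y(\theta)+u(\Yu-\Yl).
\]
Let $u\uparrow1$. It follows that, for every $\theta$,
\begin{equation}\label{eq:sep}
D(0,\theta)\le\Yl\le\Yu\le D(\lambda,\theta).
\end{equation}
In particular $T\le q^*_{n+1}\le\Yl$.

\emph{Step 2: the relaxed problem.} Let $\tilde q_k$ be the point of
$[\Yl,\Yu]$ nearest to $q_k$, and define
\[
\Phi(q)=Xb(\tilde q)+\sum_{k=1}^n(q_k-\Yu)^+ .
\]
Then $\Phi(q)\ge Xb(q)$, because $q_k\le\tilde q_k+(q_k-\Yu)^+$. Also
$\Phi(q)\ge X\Yl\ge XT$. Hence $\beta(b(q)-T)^+\le\lambda\Phi(q)-\beta T$. It
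remains to prove that every policy satisfies
\begin{equation}\label{eq:relax}
E\Big[\Phi(q)-\sum_{k=1}^nc(q_k,\theta_k)/\lambda\Big]\le v_0(X).
\end{equation}

\emph{Step 3: two loads suffice in the relaxed problem.} Let $\mathcal C$ be
the class of convex functions on $\mathbb R$ that are constant on
$(-\infty,\Yl]$ and have slope one on $[\Yu,\infty)$. As a function of $q_k$
alone, $\Phi$ equals a constant plus $(q_k-C)^+$, where $C\in[\Yl,\Yu]$ is the
$X$-th largest of the $\tilde q_i$ with $i\ne k$. This function lies in
$\mathcal C$. The class is closed under adding constants, under expectations
and under finite-valued suprema. So, for fixed earlier loads, the optimal
continuation value $\psi(q_k)$ of the relaxed problem lies in $\mathcal C$.

Subtract a constant so that $\psi(\Yl)=0$, and write $\psi(\Yu)=u(\Yu-\Yl)$
with $u\in[0,1]$. Let $\ell(q)=q-\Yu+u(\Yu-\Yl)$, which equals $\psi$ on
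$[\Yu,\infty)$. By convexity,
\[
\max\{0,\ell(q)\}\le\psi(q)\le\max\{0,\ u(q-\Yl),\ \ell(q)\}.
\]
Put $\alpha=Y(\theta)-\Yu+u(\Yu-\Yl)$. The upper bound on $\psi$ gives
\[
\max_q\{\psi(q)-c(q,\theta)/\lambda\}\le
\max\{0,\ S(\lambda u,\theta)/\lambda-u\Yl,\ \alpha\}.
\]
By \eqref{eq:gap2}, the middle term is at most $u\alpha$, so the right side
equals $\max\{0,\alpha\}$. By the lower bound on $\psi$, the load $D(0,\theta)$
earns at least $0$, and the load $D(\lambda,\theta)$ earns at least $\alpha$.
Hence the relaxed problem has an optimal policy that uses one of these two
loads in every period.

\emph{Step 4: exactly $X$ selections suffice.} Let $I$ be the set of periods in
which that policy chooses $D(\lambda,\theta_k)$. By \eqref{eq:sep}, its payoff
in the relaxed problem is
\begin{equation}\label{eq:count}
\sum_{k\in I}Y(\theta_k)-(|I|-X)^+\,\Yu+(X-|I|)^+\,\Yl .
\end{equation}
Build a set $I'$ by copying the decisions of $I$ until either $X$ periods have
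been accepted or $n-X$ have been rejected. In the first case reject all
remaining periods, and in the second case accept them all. This rule uses no
future information, and $|I'|=X$.

In the first case, $I'$ omits $|I|-X$ terms of $I$, each at most $\Yu$. In the
second, it adds $X-|I|$ terms, each at least $\Yl$. So \eqref{eq:count} is at
most $\sum_{k\in I'}Y(\theta_k)$, whose expectation is at most $v_0(X)$. This
proves \eqref{eq:relax}.
\end{proof}

\section{Proof of Corollary \ref{cor:high}}\label{app:cor}

\begin{proof}
Let $\chi(u)=[uS(\lambda,\theta)-S(\lambda u,\theta)]/\lambda$.

(a) By \eqref{eq:S}, $\Yu-\Yl=R$ and $\chi(u)=u(1-u)\lambda/(2\gamma)$. So
\eqref{eq:gap} is equivalent to $\lambda\ge2\gamma R$.

(b) Put $\sigma=p/\lambda\le1$, $e=p/(2\gamma)$ and
$m_\theta=q_{max}-q^*\ge m$. By \eqref{eq:S}, $\Yu-\Yl=\sigma R$ and
\[
\chi(u)=\begin{cases}
u\,[\sigma e+(1-\sigma)m_\theta-eu/\sigma] & u\le\sigma,\\
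(1-u)\,\sigma\,(m_\theta-e) & u\ge\sigma.\end{cases}
\]
For $u\ge\sigma$, the inequality $\chi(u)\ge u(1-u)\sigma R$ follows from
$m-e\ge R$. For $u\le\sigma$, the bracket must be at least $(1-u)\sigma R$.
Both expressions are affine in $u$, so it is enough to check the endpoints. At
$u=0$ the bracket is $\sigma[e+m_\theta(\lambda-p)/p]\ge\sigma R$. At
$u=\sigma$ it is $(1-\sigma)(m_\theta-e)\ge(1-\sigma)\sigma R$. The last
sentence of (b) follows from $m\ge2e$.

(c) Here $R\le\delta<2R$. Choose a positive density on $[\tl,\tu]$ whose mean
$\mu$ satisfies $\tu-\mu>\delta/2$. The first claim is that, with positive
probability, the policy reaches period $n-1$ with exactly one selection left.

For $1\le j\le n-k$ one has $v_k(j)-v_k(j-1)<\Yu$. To see this, drop the last
selection of an optimal rule for $j$, and note that $Y(\theta_i)<\Yu$ almost
surely. So the first $X-1$ periods are selected when their shocks are close to
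$\tu$. Also $v_k(1)\ge Y(\mu)$ for $k<n$. So periods $X,\dots,n-2$ are then
rejected when their shocks are below $\mu$. This proves the claim.

Since $v_{n-1}(1)=Y(\mu)$, period $n-1$ is then selected if
$\theta_{n-1}>\mu$. With positive probability this happens and, in addition,
$\theta_n>\theta_{n-1}+\delta/2$. On that event the policy consumes $q_n^*$.
Because $\delta\ge R$, the selected loads are the $X$ largest, and
$b\ge\qb+\tu\ge T$. Consuming $q_n^*+\delta$ instead raises $Xb$ by at least
$\theta_n-\theta_{n-1}>\delta/2$. This earns more than $\lambda\delta/2$ and
costs exactly $\lambda\delta/2$. The policy is therefore not optimal.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

\begin{proof}
For a policy $q$, let $I(q)$ be the set of indices of its $X$ largest loads,
with ties broken by index. Let $w_k(q)$ be the indicator of the event
$\{k\in I(q),\ b(q)>T\}$, and let
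$u_k(q)=E[w_k(q)\mid\theta_1,\dots,\theta_k]$. Thus $u_k(q^*)=P_k$. For every
policy $q'$,
\[
X(b(q')-T)^+\ge\sum_kw_k(q)(q_k'-T),
\]
with equality at $q'=q$. Since $q_k$ and $q_k'$ depend only on
$\theta_1,\dots,\theta_k$, it follows that
\begin{equation}\label{eq:sub}
J(q')-J(q)\ge\sum_kE\big[\lambda u_k(q)(q_k'-q_k)
-c(q_k',\theta_k)+c(q_k,\theta_k)\big].
\end{equation}

(a) Taking $q=q^*$ and $q'=\hat q$ gives the first inequality, and the second
holds by optimality. Write $u_k=u_k(q^o)$. Since $\lambda<p$, the unique
maximizer of $z\mapsto\lambda u_kz-c(z,\theta_k)$ is $q_k^*+\delta u_k$. Use it
as $q_k'$ in \eqref{eq:sub}, with $q=q^o$. Optimality of $q^o$ forces
\begin{equation}\label{eq:foc}
q_k^o=q_k^*+\delta u_k\quad\text{almost surely.}
\end{equation}
Now $q=q^o$ and $q'=q^*$ give
\begin{equation}\label{eq:up}
\Gamma(q^o)\le\frac{\lambda\delta}{2}\sum_kEu_k^2 .
\end{equation}
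This is at most $\overline\Gamma$, since $u_k^2\le u_k$ and $\sum_kw_k\le X$.

(b) By \eqref{eq:foc}, $0\le q_k^o-q_k^*\le\delta$ for every $k$. Let $C_k$ be
the $X$-th largest of the $q_i^*$ with $i\ne k$, $i\le n$. If
$q_k^*>C_k+\delta$, then $k$ belongs to both $I(q^o)$ and $I(q^*)$. If
$q_k^*<C_k-\delta$, it belongs to neither. Also
$b(q^*)\le b(q^o)\le b(q^*)+\delta$. Hence
\[
\sum_k|w_k(q^o)-w_k(q^*)|\le\sum_k\mathbf 1\{|q_k^*-C_k|\le\delta\}
+X\,\mathbf 1\{b(q^*)\le T<b(q^*)+\delta\}.
\]
The load $q_k^*$ is independent of $C_k$, and $T$ is independent of $b(q^*)$.
Taking expectations gives $\sum_kE|u_k-P_k|\le(2n+X)f\delta$. The first bound
now follows from \eqref{eq:foc}. The second follows from \eqref{eq:up} and
$u_k^2-P_k^2\le2|u_k-P_k|$.

(c) Here $b(q^*)>T$ almost surely, so $w_k(q^*)$ is the indicator of
$k\in I(q^*)$. Define
\[
\varphi(z)=\Pr(\mathrm{Poisson}(z)<X),\qquad
K_X=\int_0^\infty\varphi(z)^2dz,\qquad
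y(t)=\sum_{i=1}^n\Pr(\theta_i>t).
\]
The function $y$ is continuous and nonincreasing. For $0<z\le n$, the count
$N(z)=\#\{k\le n: y(\theta_k)<z\}$ is therefore a sum of independent Bernoulli
variables, with total mean $z$. For $z>n$ it equals $n$. In particular, the
laws of the $y(\theta_k)$ add up to Lebesgue measure on $[0,n]$. With
$\varphi_k=\varphi(y(\theta_k))$, this gives $\sum_kE\varphi_k^2\le K_X$.

A concave function $g$ on the nonnegative integers satisfies
$g(i)\le g(0)+i(g(1)-g(0))$. So replacing a Bernoulli summand by an independent
Poisson summand with the same mean cannot increase the expectation of a concave
function of the sum. For $z\le n$ it follows that
\[
E\min\{X,N(z)\}\ge E\min\{X,\mathrm{Poisson}(z)\}=\int_0^z\varphi .
\]
For $z>n$ the same inequality holds, because its left side is $X$.

Let $\zeta$ be independent of the shocks, with $\Pr(\zeta>z)=\varphi(z)$. The
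set $I(q^*)$ carries $X$ smallest values among the $y(\theta_k)$. Therefore
\[
\sum_kE[P_k\varphi_k]=E\,\#\{k\in I(q^*):y(\theta_k)<\zeta\}
=E\min\{X,N(\zeta)\}\ge E\int_0^\zeta\varphi=K_X .
\]
Since $P_k^2\ge2P_k\varphi_k-\varphi_k^2$, one obtains $\sum_kEP_k^2\ge K_X$.

Termwise integration gives
$K_X=\sum_{0\le i,j<X}\binom{i+j}{i}2^{-(i+j+1)}$. The sum
$\sum_{j=0}^X\binom{X+j}{j}2^{-(X+j+1)}$ is the probability that a fair coin
shows $X+1$ heads before $X+1$ tails, so it equals $1/2$. Hence
\[
K_{X+1}-K_X=1-\tfrac12\,4^{-X}\tbinom{2X}{X}.
\]
The sequence $X\kappa_X$ has the same increments, and both sequences vanish at
$X=0$. So $K_X=X\kappa_X$, and part (a) gives
$\Gamma(\hat q)\ge\kappa_X\overline\Gamma$.

\emph{Sharpness.} Choose parameters with $0<2R\le\Delta\le\qb+\tl$, and let
$\theta_{n+1}$ be uniform. By \eqref{eq:T}, $T\le\qb+\tl$ and $T$ has a bounded
density. Split $[\tl,\tu]$ into consecutive intervals $A_0<A_1<\dots<A_n$. Fix
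$\Lambda>0$, take $n>\max\{\Lambda,X\}$ and put $\eta=\Lambda/n$. Let
$\theta_k$ be uniform on $A_k$ with probability $\eta$, and uniform on $A_0$
otherwise.

If $\theta_k\in A_k$, then every earlier shock is smaller, and a later shock
$\theta_i$ is larger exactly when $\theta_i\in A_i$. In that case
$P_k=\Pr(\mathrm{Bin}(n-k,\eta)<X)$. A period with $\theta_k\in A_0$ can belong
to $I(q^*)$ only if fewer than $X$ of the $n$ shocks lie outside $A_0$. Thus
\[
\sum_kEP_k^2\le\sum_k\eta\Pr(\mathrm{Bin}(n-k,\eta)<X)^2
+X\Pr(\mathrm{Bin}(n,\eta)<X).
\]
As $n\to\infty$, the right side tends to
$\int_0^\Lambda\varphi^2+X\varphi(\Lambda)$. This tends to $K_X$ as
$\Lambda\to\infty$. For fixed $n$ and $\Lambda$, parts (a) and (b) give
$\Gamma(q^o)/\overline\Gamma\to X^{-1}\sum_kEP_k^2$ as $\rho\to0$. So the ratio
comes arbitrarily close to $\kappa_X$.
\end{proof}

\section{Proof of Theorem \ref{thm:balance} and Corollary \ref{cor:unif}}
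\label{app:balance}

\begin{proof}[Proof of Theorem \ref{thm:balance}]
Let $x_k=q_k^o-q_k^*$ for $k\le n$. First, $0\le x_k\le\beta L/\gamma$ almost
surely. Indeed, raising a negative $x_k$ to zero strictly lowers the cost and
does not lower $b$. Lowering $x_k$ to $\beta L/\gamma$ from above loses at most
$\beta L$ per unit in \eqref{eq:J}, and saves the marginal cost
$\min\{\gamma x,p\}>\beta L$. In both changes the other loads are kept as the
same functions of the shocks.

Since $q_k^*\ge\qb+\tl>0$ and $\beta L<p$, the policy
$(q_k^o+\varepsilon)_{k\le n}$ is feasible for small $|\varepsilon|$, and it
stays in the quadratic range. By shift-equivariance, its value is
\[
\beta E(b(q^o)+\varepsilon-T)^+
-\frac\gamma2\sum_{k=1}^nE(x_k+\varepsilon)^2 .
\]
By \eqref{eq:T}, $T$ is a strictly increasing function of $\theta_{n+1}$. So
$T$ is atomless and independent of $b(q^o)$, and the value above is
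differentiable in $\varepsilon$. It is maximal at $\varepsilon=0$, whence
\[
\gamma\sum_kEx_k=\beta\Pr(b(q^o)>T)=p_2\Pr(B).
\]
This is the first identity. The tie $b(q^o)=T$ has probability zero, so Lemma
\ref{lem:event} gives
$q^*_{n+1}-q^o_{n+1}=\mathbf 1_B\min\{\Delta,q^*_{n+1}\}$ almost surely.
Subtracting its expectation gives the second identity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unif}]
Here $T$ is uniform on $[t_0,t_0+R]$, where $t_0=\qb-\tu-\Delta/2$. Put
$d=\rho\Delta/n$. The stated condition on $p_2$ is $\Delta/2+d\ge R$.

Suppose that it holds, and fix $\theta_1,\dots,\theta_n$. By \eqref{eq:quant}
and \eqref{eq:S}, any loads earn at most
\[
\beta\max_{0\le u\le1}\big\{u\,(b(q^*)-t_0)+(d-R)u^2/2\big\}
\]
in expectation over $T$. The derivative of the expression in braces is at least
$\Delta/2+(d-R)u\ge0$. So the maximum is at $u=1$, and the bound equals
$\beta(b(q^*)+d/2-ET)$. The loads $q_k^*+d$ attain it.

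If the condition fails, these loads give $\Pr(b>T)<1$, so $\Pr(B)<\rho$. Their
total inflation is $\rho\Delta>\Delta\Pr(B)$. By Theorem \ref{thm:balance} with
$L=1/n$, they are not optimal.

Finally, let $n=1$ and $\Delta/2+d<R$. Then $H_1$ is convex, with derivative
$t_0+(R-d)u-q_1^*$. So $F_1$ is the uniform distribution function on
$[t_0,t_0+R-d]$, and \eqref{eq:avgquad} gives $q_1^o$. Integrating over
$\theta_1$ gives its mean.
\end{proof}

\end{document}
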